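# Value Mismatch Sets the Price of a Shared Critic: Sample Complexity of Tabular Parallel RL with a Common Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Environments that agree on the best action in every state may still disagree on the value of that state. Liu et al. (2026) showed that this *value mismatch* changes the sampled path of policy gradient in bandits. We determine its statistical cost in sequential problems.

Consider tabular environments with $A$ actions and horizon $H$ that share an optimal policy, have action gap at least $\Delta$ in every state, and have optimal values that differ by at most $\kappa$. Let $k=\max\{1,\lceil\kappa/\Delta\rceil\}$. We give an actor–critic method that knows $\Delta$ and $\kappa$ but never sees the environment index. It finds a near-optimal policy in $(HA)^k$ episodes, up to a polynomial of fixed degree in $\log A$ and the other parameters, for any number of environments.

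Conversely, for each fixed $\kappa/\Delta$ and small fixed $\Delta$, we construct instances with $O(\log A)$ steps and $O(\log A)$ environments on which every learner without the index needs $A^{k-o(1)}$ episodes to reach accuracy $\Delta/4$. With the index, $A^{1+o(1)}$ episodes suffice. The worst-case exponent of $A$ is therefore exactly $k$. The upper bounds are statistical, and the method is not computationally efficient.

## 1 Introduction

Parallel reinforcement learning trains one policy on many variants of a task, usually with one critic. Liu et al. (2026) observed that the variants can assign different values to the same input even when they agree on what to do. In their experiments, giving the critic an arbitrary environment index improves returns substantially.

Their theory concerns bandits with a common optimal arm. There, shared and conditional baselines follow different paths, but they have the same limit and the same order of bound on average suboptimality. The main question is thus left open. *When all environments want the same policy, does value mismatch make learning harder, or could a better algorithm do without the index?*

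We answer this for episodic tabular MDPs whose common optimal policy has a uniform action gap $\Delta$. Let $\kappa$ bound the spread of optimal values across environments. As the number of actions $A$ grows, the worst-case number of episodes behaves as follows, up to factors $A^{o(1)}$. Theorem 1 states the conditions on the other parameters.

| Mismatch | Without the index | With the index |
|---|---|---|
| $\kappa\le\Delta$ | $A$ | at most $A$ |
| $\Delta<\kappa\le2\Delta$ | $A^2$ | at most $A$ |
| $(k-1)\Delta<\kappa\le k\Delta$ | $A^k$ | at most $A$ |

The reason is that mismatch can hide progress. A correct action earns at least $\Delta$ more than a wrong one. That gain may be held in the value of the next state, where it is invisible to a learner who does not know the environment. About $\kappa/\Delta$ such gains can be held before one must appear in the rewards. The learner may therefore have to guess that many actions jointly, and we show that it never has to guess more.

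We make two contributions. First, we give a shared-critic method with $\widetilde O(\sqrt T)$ regret at every level of mismatch, even under an adaptive curriculum. It bootstraps only after $k$ departures from its own actor, so the action gap pays for the bias of each bootstrap. Second, we prove a lower bound with the same exponent. It applies to every learner without the index, including recurrent critics and learned context encoders. A further construction with two states and two actions shows that the index can reduce the cost from $2^{\Omega(\sqrt H)}$ to $\mathrm{poly}(H)$.

## 2 Related work

**What does a privileged critic buy?** Baisero and Amato (2022) establish unbiasedness of asymmetric actor–critic gradients. Lambrechts et al. (2025) remove aliasing terms from upper bounds, and Liu et al. (2026) compare sampled updates. These analyses concern particular algorithms and do not show that every index-free learner must pay.

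**Latent MDPs.** A pool with a hidden index is a latent MDP. With $M$ environments, learning can be exponentially hard in $M$, while observing the index in hindsight makes it polynomial (Kwon et al., 2021). Kwon et al. (2024) give a general upper bound that is exponential in $M$. Malik et al. (2021) show that a shared optimal policy alone does not ensure tractability in large state spaces. Our index-free upper bound does not depend on $M$. Our lower bounds have few states and a strict gap in every state of every environment.

**Abstraction and misspecification.** Forgetting the index is a $\pi^*$-irrelevant abstraction, and for $\kappa=0$ it is $a^*$-irrelevant (Li et al., 2006). Hutter (2016) studies approximate versions. When all optimal action values in a cell agree within $\kappa$, Dong et al. (2019) obtain regret with a linear term $\kappa HT$. In other models, exact learning is known when misspecification is sufficiently small relative to the gap (Du et al., 2020; Zhang et al., 2023). We obtain sublinear regret at every ratio $\kappa/\Delta$ and find the optimal exponent of $A$.

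**Borrowed techniques.** Our method runs an adversarial bandit learner beneath an optimistic critic, as in V-learning (Jin et al., 2021). It uses batched critic updates (Strehl et al., 2006), EXP4 (Auer et al., 2002) with implicit exploration (Neu, 2015), and a self-bounding argument (Zimmert and Seldin, 2021). Adaptive bootstrap lengths appear in Watkins (1989) and Xu et al. (2021). The new step is the rule for when to bootstrap, together with its accounting.

The lower bounds use leakage to an absorbing state, as in Wang et al. (2021). Proposition 5 adapts the exchange of environments in Kwon et al. (2021).

## 3 Problem setting: one optimal policy, many value functions

**Pools of environments.** A state is a pair $x=(h,s)\in[H]\times[S]$. There are $A\ge2$ actions, and rewards lie in $[0,1]$. A *pool* consists of at most $M$ MDPs on these states, each with its own initial distribution, rewards and transitions, together with a distribution $q$ over them. Each episode draws an environment $Z\sim q$ independently and lasts $H$ steps.

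Write $V_z^*,Q_z^*$ for the optimal values in environment $z$, and $\Pi$ for the $A^{SH}$ maps from states to actions. We assume that some $\pi^*\in\Pi$ and $\Delta\in(0,1]$ satisfy

$$Q_z^*(x,a)\le V_z^*(x)-\Delta\qquad\text{for all }z,\ x,\ a\ne\pi^*(x),\tag{1}$$

and that

$$|V_z^*(x)-V_{z'}^*(x)|\le\kappa\qquad\text{for all }z,z',x.\tag{2}$$

Condition (1) is the sequential form of a common strict optimal arm. Condition (2) bounds the range of the mismatch $e_z^{\pi}$ of Liu et al. at $\pi=\pi^*$ only. Dynamics and the values of other policies may differ arbitrarily.

**Learners.** An *index-free* learner sees states, actions and rewards, and may use unlimited memory and computation. An *indexed* learner also sees $Z$ during training. Both know $(S,A,H,M,\Delta,\kappa)$. Both must return one memoryless policy $\hat\pi$, possibly stochastic, that does not use the index.

Let $J$ denote expected return in the pool. Let $N(\varepsilon)$ be the least number of episodes with which an index-free learner achieves $\mathbb E[J(\pi^*)-J(\hat\pi)]\le\varepsilon$ on every pool satisfying (1) and (2). Define $N^{\rm idx}(\varepsilon)$ likewise for indexed learners.

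**Theorem 1 (The price of value mismatch).** *Let $\rho=\kappa/\Delta$ and $k=\max\{1,\lceil\rho\rceil\}$. Below, $\mathrm{poly}$ denotes an absolute polynomial.*

*(a) For every $M$,*
$$N(\varepsilon)\le(HA)^k\,\mathrm{poly}(S,H,k,1/\Delta,1/\varepsilon,\log A).$$

*(b) For every $\kappa$,*
$$N^{\rm idx}(\varepsilon)\le A\,\mathrm{poly}(M,S,H,1/\Delta,1/\varepsilon,\log A).$$

*(c) There is a constant $c_\rho$, depending only on $\rho$, such that if $S\ge k+1$, $H\ge c_\rho\log A$, $M\ge c_\rho H$, $\Delta\le1/c_\rho$ and $\varepsilon\le\Delta/4$, then*
$$N(\varepsilon)\ge\frac{A^k}{4H}.$$

*In particular, fix $\rho$ and let $A\to\infty$ under the conditions of (c), with $S,H,M,1/\Delta,1/\varepsilon$ all of size $A^{o(1)}$. Then*
$$N(\varepsilon)=A^{k+o(1)},\qquad N^{\rm idx}(\varepsilon)\le A^{1+o(1)}.$$

The exponent is determined at every ratio $\rho$, including the integers at which it jumps. Parts (a) and (b) are Corollary 3 below, and part (c) is Proposition 4.

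## 4 Mismatch sets how many decisions must be tested together

A shared critic can be wrong by $\kappa$ whenever it is consulted, so one-step bootstrapping can accumulate a bias of $H\kappa$. Monte Carlo returns avoid this bias, but may require a joint search over all $H$ actions. The method below lies between these extremes.

### 4.1 Method: bootstrap once every $k$ overrides

Put $\alpha=1/(6H)$. The method has three components.

- The **actor** is the softmax policy $\sigma_t(a\mid x)\propto\exp(2\alpha\,n_t(x,a))$, where $n_t(x,a)$ counts executions of $a$ at $x$ before episode $t$.
- The **critic** is one table $U(x,a)$, initialized to $H$.
- The **explorers** are distributions over $\Pi$, initialized uniformly. There is a root explorer and one explorer for each pair $(x,a)$.

The actor proposes an action, and an explorer chooses the action that is executed. A step at which they differ is an *override*. Overrides divide an episode into *segments*, each owned by one explorer.

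**Algorithm 1 (one episode).**

1. Draw proposals $b(x)\sim\sigma_t(\cdot\mid x)$ independently for all $x$.
2. Open a segment owned by the root, and draw $\pi$ from the root explorer.
3. For $h=1,\dots,H$:
   - Set $a_h=\pi(x_h)$. This is an override if $a_h\ne b(x_h)$.
   - If it is override number $k+1,2k+1,3k+1,\dots$ of the episode, make a *cut*. Close the current segment after step $h-1$ and open one at step $h$, owned by $(x_h,a_h)$. Redraw $\pi$ from that explorer for use from step $h+1$.
   - Execute $a_h$.
4. Update the owners of all segments by (3), the critic by (4) where due, and the actor's counts.

**Explorer update.** The *record* $\omega$ of a segment lists its states, actions and rewards. If the segment ends in a cut, the record also lists the state $y$ of the cut, but not the action chosen there. A policy $\pi'$ *fits* $\omega$ if it agrees with every action in $\omega$ chosen by the segment's explorer and, in case of a cut, has $\pi'(y)\ne b(y)$.

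The payoff $Y(\omega,\pi')$ is the total reward in the segment, plus $U(y,\pi'(y))$ in case of a cut. The loss is $\ell(\omega,\pi')=1-Y(\omega,\pi')/(2H)$. Let $p$ be the owner's distribution and $p(\omega)$ the mass of policies that fit $\omega$. The update is

$$p(\pi')\leftarrow\frac{p(\pi')e^{-\eta\hat\ell(\pi')}}{\text{normalizer}},\qquad\hat\ell(\pi')=\frac{\ell(\omega,\pi')\,\mathbf 1\{\pi'\text{ fits }\omega\}}{p(\omega)+\eta}.\tag{3}$$

**Critic update.** When $(x,a)$ completes a batch of $n_1$ segments with average realized payoff $\bar Y$, reset its explorer to uniform and set

$$U(x,a)\leftarrow\min\{U(x,a),\ \bar Y+(k+\alpha)\Delta\}.\tag{4}$$

Thus $U\in[0,H]$ and $\ell\in[0,1]$ at all times.

**Parameters.** For a budget of $T$ episodes, put $\delta=1/(6SH^2T^2)$ and $\Lambda=SH\log A+\log(1/\delta)$. Each explorer uses $\eta=\sqrt{\Lambda/(Wn)}$. Here $(W,n)=(W_0,T)$ for the root and $(W,n)=(W_1,n_1)$ for a pair, with

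$$W_0=H(HA)^k,\qquad W_1=H(HA)^{k-1},\qquad n_1=\left\lceil\frac{256H^2W_1\Lambda}{(\alpha\Delta)^2}\right\rceil.$$

Let $G_t$ be the return in episode $t$, and define the regret $R_T=\mathbb E\sum_{t\le T}\big(V^*_{Z_t}(x_{t,1})-G_t\big)$.

**Proposition 2 (Sublinear regret with a shared critic).** *Assume (1) and (2) with $\kappa\le k\Delta$ for an integer $k\ge1$. Even if each $Z_t$ is chosen adaptively from the preceding episodes, Algorithm 1 satisfies*

$$R_T=O\!\left(H^{5/2}\sqrt{(HA)^k\Lambda T}+\frac{SH^7(HA)^k\Lambda}{\Delta^2}\right).$$

Each cut introduces a bias of about $k\Delta$ and requires $k$ overrides. Because the actor imitates the executed actions, overrides are hardly more frequent than suboptimal actions. Each suboptimal action costs at least $\Delta$ of regret. The total bias is therefore bounded by the regret itself. Delaying the first cut by one override makes this a strict contraction, even when $\kappa=k\Delta$.

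**Corollary 3 (Learning one shared actor).** *Returning $\sigma_t$ at a uniformly random episode gives Theorem 1(a). Keeping one actor, taking $k=1$, and giving each environment its own critic and explorers gives Theorem 1(b).*

Appendix A proves both statements.

### 4.2 Lower bounds: mismatch hides progress

**Proposition 4 (The exponent cannot be improved).** *Let $\rho$ and $k$ be as in Theorem 1. Put $\lambda=1/2$ if $k=1$, and $\lambda=\frac1{2k}\big(1-\frac{k-1}\rho\big)$ otherwise. Let $m=\lceil\lambda^{-1}\log\lambda^{-1}\rceil$. If*

$$S\ge k+1,\qquad\Delta\le\lambda/8,\qquad H\ge k+(k/\lambda)\log A,\qquad M\ge(H+m)k^m,$$

*then $N(\Delta/4)\ge A^k/(4H)$.*

In the construction, the state counts consecutive correct actions, but each environment labels the counts differently. The count ranges from $0$ to $k-1$, so the mismatch is only slightly above $(k-1)\Delta$. Without the labels, nothing is revealed until $k$ consecutive actions are correct or the episode survives almost to the horizon. Both events are rare.

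With larger mismatch, the index has superpolynomial value even for binary actions.

**Proposition 5 (Two states and two actions).** *For an integer $k\ge2$, let $S=A=2$, $H=2k^2$, $M=H+2$, $\Delta=1/(16k^3)$ and $\kappa=1/(2k)$. Then*

$$N(\Delta/4)\ge\frac{2^{\sqrt{H/2}}}{4H},\qquad N^{\rm idx}(\Delta/4)\le\mathrm{poly}(H).$$

Here $k$ is a free parameter, and $\kappa/\Delta=8k^2$. Appendix B proves both propositions.

## 5 Discussion, limitations, and conclusion

**Why bandits do not show the cost.** If Algorithm 1 is run with $k=H$, no cut occurs and (2) is never used. The exponent of $A$ therefore never exceeds $H$. In a bandit it is at most one, whatever the mismatch.

**Scope of the theory.** The results are worst-case and tabular, and they require a gap in every state. The exponent of $A$ is exact. We do not claim that the powers of $H$, $S$ or $1/\Delta$ are optimal. Nor do the lower bounds show that this mechanism causes the gains observed on any particular benchmark.

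**Scope of the method.** Algorithm 1 needs a lower bound on the gap and an upper bound on the mismatch. Its explorers store a weight for every policy, and we leave open whether the same exponent can be attained efficiently.

The indexed variant uses the index to explore, which goes beyond conditioning only the critic. If the index is logged only after each episode, one can guess it uniformly and discard episodes with a wrong guess. The retained environments still have law $q$, and the expected cost grows by a factor of $M$.

**Conclusion.** Agreement on the optimal policy does not make the environment index redundant. In the regime of Theorem 1, an index-free learner keeps a linear dependence on $A$ exactly when the mismatch is at most the action gap. Each further multiple of the gap costs one more factor of $A$.

## References

- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
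- Baisero, Amato (2022). Unbiased asymmetric reinforcement learning under partial observability. *AAMAS*.
- Dong, Van Roy, Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Du, Lee, Mahajan, Wang (2020). Agnostic Q-learning with function approximation in deterministic systems. *NeurIPS*.
- Hutter (2016). Extreme state aggregation beyond Markov decision processes. *Theoret. Comput. Sci.*
- Jin, Liu, Wang, Yu (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- Kwon, Efroni, Caramanis, Mannor (2021). RL for latent MDPs: regret guarantees and a lower bound. *NeurIPS*.
- Kwon, Mannor, Caramanis, Efroni (2024). RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.
- Lambrechts, Ernst, Mahajan (2025). A theoretical justification for asymmetric actor-critic algorithms. *ICML*.
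- Li, Walsh, Littman (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.
- Liu, Meng, Zhao, Liu, Chen (2026). Shared actors need not share critics: effects of value mismatch in parallel reinforcement learning. arXiv:2608.26481.
- Malik, Li, Ravikumar (2021). When is generalizable reinforcement learning tractable? *NeurIPS*.
- Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Strehl, Li, Wiewiora, Langford, Littman (2006). PAC model-free reinforcement learning. *ICML*.
- Wang, Wang, Kakade (2021). An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*.
- Watkins (1989). *Learning from delayed rewards*. PhD thesis, Cambridge.
- Xu, Ma, Du (2021). Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*.
- Zhang, He, Fan, Gu (2023). On the interplay between misspecification and sub-optimality gap in linear contextual bandits. *ICML*.
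- Zimmert, Seldin (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## Appendix A. Proofs of Proposition 2 and Corollary 3

**Proof idea.** Lemma 6 shows that each explorer competes with $\pi^*$ on its own segments. Lemma 7 deduces that the critic is optimistic. Lemma 8 bounds the cost of optimism by the number of cuts, and Lemma 9 bounds that number by the regret.

We use the standard inequality for exponential weights (see Auer et al., 2002). Start from the uniform distribution on a finite set $\mathcal I$ and use rate $\eta$. For any nonnegative loss vectors $g_i$, any $u\in\mathcal I$ and any number of rounds,

$$\sum_i\langle p_i,g_i\rangle\le\sum_ig_i(u)+\frac{\log|\mathcal I|}\eta+\frac\eta2\sum_i\langle p_i,g_i^2\rangle.\tag{5}$$

A *run* is either the sequence of root segments or one batch of a pair. An explorer owns at most one segment per episode.

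For the $i$th segment of a run, let $\mathbb E_i$ condition on everything that precedes the draw of its policy. This includes the environment, the whole proposal table $b$, the critic and the starting state. Let $Y_i$ be the realized payoff, and let $Y_i^*$ be the conditional expected payoff had the draw been $\pi^*$.

**Lemma 6 (Explorers compete with $\pi^*$).** *For a run with parameters $(W,n)$, with probability at least $1-3\delta$, every initial part of the run satisfies*

$$\sum_i(Y_i^*-Y_i)\le16H\sqrt{W\Lambda n}.$$

*Proof.* If $\Lambda>Wn$, the claim follows from $Y_i^*-Y_i\le2H$. Assume $\Lambda\le Wn$.

*Step 1: counting patterns.* A record contains at most $k'$ overrides chosen by its own explorer, where $k'=k$ for the root and $k'=k-1$ for a pair. The *pattern* of a record lists the steps of these overrides, which of the $A-1$ nonproposed actions each one used, and the step of the cut if there is one. No cut occurs at step 1, so the number of patterns is at most

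$$H\sum_{j\le k'}\binom Hj(A-1)^j\le H\big(1+H(A-1)\big)^{k'}\le W.$$

Each pattern defines a way to play: follow $b$ except at the listed overrides, and stop on reaching the listed cut. This gives a probability law on the records with that pattern. Let $\nu$ be the sum of these laws, a measure of mass at most $W$.

If the explorer draws $\pi'$, the record has law $\mathbf 1\{\pi'\text{ fits }\omega\}\,\nu(d\omega)$. Averaging over the draw, the record has law $p_i(\omega)\nu(d\omega)$. Given $\omega$, the draw is distributed as $p_i$ conditioned on fitting $\omega$.

*Step 2: concentration.* Let $\ell_i=1-Y_i/(2H)$ and $\ell_i^*=1-Y_i^*/(2H)$. Put

$$\tilde\ell_i=\mathbb E_i[\ell_i\mid\omega_i],\qquad X_i=\frac\eta{p_i(\omega_i)+\eta}\in[0,1].$$

Step 1 gives $\mathbb E_iX_i\le\eta W$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E_ie^{X_i}\le e^{2\eta W}$.

Next, $\ell\le1$ and $y/(1+y)\le\log(1+y)$ give

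$$e^{\eta\hat\ell_i(\pi^*)}\le1+\frac{\eta\,\ell(\omega_i,\pi^*)\,\mathbf 1\{\pi^*\text{ fits }\omega_i\}}{p_i(\omega_i)}.$$

By Step 1, the right side has conditional mean $1+\eta\ell_i^*\le e^{\eta\ell_i^*}$.

Apply Ville's inequality to these two exponential bounds, and the maximal Azuma inequality to $\ell_i-\tilde\ell_i$. With probability at least $1-3\delta$, all initial parts of the run satisfy

$$\sum X_i\le2\eta Wn+\Lambda,\qquad\sum\hat\ell_i(\pi^*)\le\sum\ell_i^*+\frac{\log(1/\delta)}\eta,\qquad\sum(\ell_i-\tilde\ell_i)\le\sqrt{2n\Lambda}.$$

*Step 3: exponential weights.* By (3) and Step 1,

$$\langle p_i,\hat\ell_i\rangle=(1-X_i)\tilde\ell_i\ge\tilde\ell_i-X_i,\qquad\eta\langle p_i,\hat\ell_i^2\rangle\le X_i.$$

Combining (5) with Step 2 gives

$$\sum(\ell_i-\ell_i^*)\le\frac\Lambda\eta+\frac32(2\eta Wn+\Lambda)+\sqrt{2n\Lambda}\le8\sqrt{W\Lambda n}.$$

Multiply by $2H$. ∎

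Let $\mathcal E$ be the event that Lemma 6 holds for the root and for every batch of every pair $(x,\pi^*(x))$. There are at most $1+SHT$ such runs, so $\mathbb P(\mathcal E^c)\le1/(HT)$.

**Lemma 7 (Optimism).** *On $\mathcal E$, we have $U(x,\pi^*(x))\ge\max_zV_z^*(x)$ for all $x$ at all times. Moreover, the root segment of episode $t$ has $Y^*\ge V^*_{Z_t}(x_{t,1})$.*

*Proof.* The first claim holds initially. Suppose it holds through the current episode. Consider a segment that starts at $x$ in environment $z$ and is owned by the root or by $(x,\pi^*(x))$.

If its explorer draws $\pi^*$, every action in the segment is optimal, and a cut at $y$ adds $U(y,\pi^*(y))\ge V_z^*(y)$. Given $b$, the end of the segment is a bounded stopping time. The Bellman equation and optional stopping yield $Y^*\ge V_z^*(x)$. This gives the second claim.

For a completed batch of $(x,\pi^*(x))$, Lemma 6 and the choice of $n_1$ now give

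$$\bar Y\ge\min_zV_z^*(x)-\alpha\Delta\ge\max_zV_z^*(x)-(k+\alpha)\Delta.$$

The last step uses (2) and $\kappa\le k\Delta$. Hence update (4) preserves the first claim. ∎

Let $N_{\rm cut}$ and $N_{\rm ov}$ count the cuts and overrides in all $T$ episodes.

**Lemma 8 (The cost of optimism).** *Let $Y_t^{\rm root}$ be the payoff of the root segment in episode $t$. On every sample path,*

$$\sum_t(Y_t^{\rm root}-G_t)\le(k+\alpha)\Delta N_{\rm cut}+2n_1SAH^2.$$

*Proof.* The payoffs in an episode sum to $G_t$ plus the critic entries of all nonroot owners. The left side therefore equals the sum of $U(\text{owner})-Y$ over the $N_{\rm cut}$ nonroot segments.

By (4), a completed batch contributes

$$n_1(U_{\rm old}-\bar Y)\le n_1(U_{\rm old}-U_{\rm new})+n_1(k+\alpha)\Delta.$$

For each pair, the first terms telescope to at most $n_1H$. An unfinished batch contributes at most another $n_1H$. Sum over the $SHA$ pairs. ∎

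**Lemma 9 (Regret pays for the cuts).**

$$(1+6\alpha)\,kN_{\rm cut}\le N_{\rm ov},\qquad(1-\alpha)\,\mathbb EN_{\rm ov}\le\frac{R_T}\Delta+3SH^2\log A.$$

*Proof.* An episode with $j\ge1$ cuts has at least $kj+1$ overrides. Since $kj\le H$, this is at least $kj(1+1/H)$, which proves the first inequality.

For the second, note that $(x_h,a_h)$ depends on $b$ only through the layers before $h$. Hence

$$\mathbb EN_{\rm ov}=\mathbb ED,\qquad D:=\sum_{t,h}\big(1-\sigma_t(a_{t,h}\mid x_{t,h})\big).$$

At each state, the actor runs exponential weights with rate $2\alpha$ and losses $g(a)=\mathbf 1\{a\ne\text{executed action}\}$. Apply (5) with comparator $\pi^*(x)$, use $g^2=g$, and sum over states. This gives

$$(1-\alpha)D\le N_{\rm err}+\frac{SH\log A}{2\alpha},$$

where $N_{\rm err}$ counts executed actions that differ from $\pi^*$. Finally, the Bellman equation and (1) give

$$R_T=\mathbb E\sum_{t,h}\big(V_{Z_t}^*(x_{t,h})-Q_{Z_t}^*(x_{t,h},a_{t,h})\big)\ge\Delta\,\mathbb EN_{\rm err}.\qquad∎$$

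**Proof of Proposition 2.** On $\mathcal E$, Lemmas 6 and 7 give

$$\sum_t\big(V^*_{Z_t}(x_{t,1})-Y_t^{\rm root}\big)\le16H\sqrt{W_0\Lambda T}.$$

Off $\mathcal E$, this sum is at most $HT$. Adding Lemma 8 and taking expectations,

$$R_T\le16H\sqrt{W_0\Lambda T}+1+2n_1SAH^2+(k+\alpha)\Delta\,\mathbb EN_{\rm cut}.$$

Since $\alpha\le1/6$, we have $(1+6\alpha)(1-\alpha)^2\ge1+4\alpha-12\alpha^2\ge1+\alpha$. Using $k+\alpha\le(1+\alpha)k$, Lemma 9 and $\Delta\le1$,

$$(k+\alpha)\Delta\,\mathbb EN_{\rm cut}\le(1-\alpha)^2\Delta\,\mathbb EN_{\rm ov}\le(1-\alpha)R_T+3SH^2\log A.$$

Therefore

$$R_T\le6H\left(16H\sqrt{W_0\Lambda T}+1+2n_1SAH^2+3SH^2\log A\right).$$

Substitute $W_0=H(HA)^k$ and $n_1=O\big(H^5(HA)^{k-1}\Lambda/\Delta^2\big)$. ∎

**Proof of Corollary 3.** No state is visited twice in an episode, so executing the proposal table $b$ has expected return $J(\sigma_t)$. Couple that trajectory with the actual one. They coincide unless an override occurs. For $\tau$ uniform on $[T]$, Lemma 9 then gives

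$$\mathbb E[J(\pi^*)-J(\sigma_\tau)]\le\frac{R_T+H\,\mathbb EN_{\rm ov}}T=O\!\left(\frac{HR_T}{\Delta T}+\frac{SH^3\log A}T\right).\tag{6}$$

By Proposition 2, this is at most $\varepsilon$ once $T/\Lambda\ge(HA)^k\,\mathrm{poly}(S,H,1/\Delta,1/\varepsilon)$. Since $\Lambda$ is logarithmic in $T$, Theorem 1(a) follows.

For the indexed variant, take $k=1$ and replace $\delta$ by $\delta/M$. Each copy of the critic sees a single environment, so Lemma 7 holds for it without (2). Lemma 6 applies to each of the $M$ roots because it covers initial parts of runs. Lemma 8 holds with $M$ times as many pairs. Lemma 9 and (6) are unchanged, because the actor and $\pi^*$ are common to all environments. The regret bound for $k=1$ is thus multiplied by at most $M$, which proves Theorem 1(b). ∎

## Appendix B. Proofs for Section 4.2

### B.1 A common frame

Both constructions are indexed by a *secret* $(a_1^*,\dots,a_H^*)\in[A]^H$. An action at step $h$ is *correct* if it equals $a_h^*$.

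Episodes start in a *live* state and may fall into an absorbing *sink*. The sink pays $1/2$ for action 1 and $1/2-\Delta$ for any other action. Unused states are copies of the sink.

Fix $\lambda\in(0,1)$ and put $\gamma=1-\lambda$. At each live step, an *audit* occurs independently with probability $\lambda$.

- An audit pays a Bernoulli reward with mean $1/2+f_z(x,a)/\lambda$ and moves to the sink. This requires $|f|\le\lambda/2$.
- Without an audit, the reward is $1/2$ and the construction specifies the transition.

Subtract the sink's optimal value $(H-h+1)/2$ from all values at step $h$. The resulting *excess values* obey the Bellman equation with reward $f$, discount $\gamma$ and sink value zero. Gaps and mismatch are unchanged, and the sink has gap $\Delta$.

Call a live step $h$ *exposed* if $h>H-k$, or if its action completes $k$ consecutive correct actions. A family of pools *conceals* the secret if two conditions hold:

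1. The law of the initial state does not depend on the secret.
2. At every unexposed live step, the conditional law of the reward and next state, given the observed history and the action, is a fixed law that depends only on $h$.

**Lemma 10 (Concealment forces search).** *Suppose a family conceals the secret, correct actions are optimal with gap at least $\Delta$ in live states, and $H\ge k+(k/\lambda)\log A$. Then an index-free learner with expected suboptimality at most $\Delta/4$ on the whole family needs at least $A^k/(4H)$ episodes.*

*Proof.* Draw the secret uniformly. Define a null process that always uses the fixed laws at live steps $h\le H-k$, and any laws independent of the secret afterwards. Couple the learner's real and null interactions so that they agree until the first exposed step.

In the null interaction, the actions and the output are independent of the secret. Any given $k$ consecutive actions are thus all correct with probability $A^{-k}$. An episode is live at step $H-k+1$ with probability at most $\gamma^{H-k}\le A^{-k}$. So $T$ episodes contain an exposed step with probability at most $THA^{-k}$.

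It follows that the real output plays $a_1^*$ at the first step with expected probability at most $1/A+THA^{-k}$. Its expected suboptimality is at least $\Delta(1/2-THA^{-k})$. This exceeds $\Delta/4$ unless $T\ge A^k/(4H)$. ∎

### B.2 Proof of Proposition 4

*Environments.* The live states are the elements of $\mathbb Z_k$. An environment consists of a *lifetime* $L\in[H+m]$ and a *mask* $u_h\in\mathbb Z_k$ for each step $h$ of its active interval

$$I=\{L-m+1,\dots,L\}\cap[H].$$

Under $q$, the masks are independent and uniform given $L$, and $\mathbb P(L\ge j)=\gamma^{j-1}$ for $j\le H+m$. There are at most $(H+m)k^m$ environments.

*Transitions without an audit.* From a step $h\ge L$, the process moves to the sink. Otherwise it stays live. Before $I$, each live state is drawn uniformly, whatever the action.

At a step $h\in I$, the state is $c+u_h\bmod k$, where $c\in\{0,\dots,k-1\}$ is a counter. The counter is $0$ at the first step of $I$. A correct action changes it to $c'=\min\{c+1,k-1\}$, and a wrong action resets it to $0$. Each environment is an MDP, since its state determines its counter.

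*Rewards.* Put $w=\gamma^{k-1}-\gamma^m$. For $h\in I$ and $0\le i\le k-1$, define

$$g_i(h)=\frac\Delta w\,\gamma^{-i}\,\mathbf 1\{h+k-1-i\in I\}.$$

A wrong action has $f=-\Delta$. A correct action has $f=0$ outside $I$. Inside $I$ it has

$$f=g_{k-1}(h)\,\mathbf 1\{c=k-1\}-g_0(h).$$

Since $\gamma^m\le\lambda$, both $w$ and $\gamma^{k-1}$ are at least $1-k\lambda\ge1/2$. Therefore

$$0\le g_i(h)\le\frac\Delta{(1-k\lambda)^2}\le4\Delta,\tag{7}$$

and $|f|\le4\Delta\le\lambda/2$, as required.

*Gap.* We claim that the optimal excess value is

$$\varphi(h,c)=g_1(h)+\dots+g_c(h)\quad\text{for }h\in I,$$

and zero elsewhere. We verify the Bellman equation.

After a correct action at $h\in I$, the discounted next value is

$$g_0(h)+\dots+g_{c'-1}(h).$$

If $h+1\in I$, this follows from $\gamma g_{i+1}(h+1)=g_i(h)$. If $h$ is the last step of $I$, the next value is zero and so are $g_0(h),\dots,g_{k-2}(h)$. Adding $f$ gives $\varphi(h,c)$, both when $c<k-1$ and when $c=k-1$.

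Outside $I$, a correct action has reward zero and next value zero. At any live state, a wrong action has reward $-\Delta$ and next value zero. Since $\varphi\ge0$, the claim holds and every gap is at least $\Delta$.

*Mismatch.* For $k=1$, all excess values are zero. For $k\ge2$, we have $(1-k\lambda)^2\ge1-2k\lambda=(k-1)/\rho$. By (7),

$$0\le\varphi\le\frac{(k-1)\Delta}{(1-k\lambda)^2}\le\rho\Delta=\kappa.$$

*Concealment.* Given $L$ and the past observations, each live state is uniform, because it is either drawn uniformly or shifted by a fresh mask. An observed history that is live at step $h$ therefore reveals about $L$ only that $L\ge h$. Thus

$$\mathbb P(L\ge h+j\mid\text{history})=\gamma^j\qquad(0\le j\le m).$$

Consider an unexposed step, so that $h\le H-k$. Without an audit, the process stays live with conditional probability $\gamma$, and its next live state is uniform. Neither fact depends on the action.

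It remains to find the mean of $f$, which determines the law of an audit reward. For a wrong action it is $-\Delta$. For a correct action, being unexposed implies $c<k-1$, so

$$f=-\frac\Delta w\,\mathbf 1\{h+k-1\le L\le h+m-1\}.$$

This event has conditional probability $\gamma^{k-1}-\gamma^m=w$. The mean is again $-\Delta$.

The family conceals the secret, and Lemma 10 proves the proposition. Since $k$, $\lambda$ and $m$ depend only on $\rho$, Theorem 1(c) follows. ∎

### B.3 Proof of Proposition 5

*Environments.* Take $\lambda=1/k$ and one live state. The environments are $z\in\{0,\dots,H+1\}$. Their unnormalized weights are $\gamma$ for $z=0$, $\gamma^z$ for $1\le z\le H$, and $\sum_{j>H}\gamma^j$ for $z=H+1$.

Define $\psi(0)=\Delta$ and

$$\gamma^2\psi(c+1)=\psi(c)+(k+1)\Delta\qquad(0\le c<k-1).$$

For $z<h$, put $c=\min\{h-1-z,k-1\}$ and $c'=\min\{c+1,k-1\}$. A wrong action has $f=0$. The table gives $f$ for a correct action, and the probability of staying live when there is no audit.

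| Environment at step $h$ | Stay if correct | Stay if wrong | $f$ if correct |
|---|---|---|---|
| $z>h$ | $1$ | $1$ | $\Delta$ |
| $z=h$ | $0$ | $\gamma$ | $2\Delta$ |
| $z<h$ | $\gamma$ | $0$ | $\psi(c)-\gamma^2\psi(c')\mathbf 1\{h<H\}$ |

*Gap and mismatch.* Backward induction gives the following excess values.

- For $z<h$, the correct action has value $\psi(c)\ge\Delta$, and a wrong action has value $0$.
- For $z=h$, the correct action has value $2\Delta$, and a wrong action has value at most $\gamma^2\psi(0)\le\Delta$.
- For $z>h$, the transition ignores the action, so the gap is $\Delta$. The optimal value is at most $\Delta+\gamma k\Delta=k\Delta$.

Since $\gamma^{-(k-1)}\le e$,

$$\psi(c)\le\gamma^{-2(k-1)}\big(1+(k-1)(k+1)\big)\Delta\le8k^2\Delta.$$

Hence all optimal excess values lie in $[0,8k^2\Delta]=[0,\kappa]$, and $|f|\le8k^2\Delta=\lambda/2$.

*Concealment.* Condition on a history that is live at step $h$. Exactly one environment $z<h$ remains possible: the step of the last wrong action, or $0$ if there was none. Ignoring the common factor from audits, its weight is $\gamma^h$. Environment $z=h$ also has weight $\gamma^h$, and those with $z>h$ have total weight $(k-1)\gamma^h$.

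Without an audit, either kind of action therefore stays live with probability $(\gamma+k-1)/(k+1)$. At an unexposed correct action, the remaining environment $z<h$ has $c<k-1$, so the mean of $f$ is

$$\frac{-(k+1)\Delta+2\Delta+(k-1)\Delta}{k+1}=0.$$

This equals the mean for a wrong action, so the family conceals the secret.

Finally, $H=2k^2\ge k+k^2\log2$, and Lemma 10 gives $N(\Delta/4)\ge2^k/(4H)$. The indexed bound follows from Theorem 1(b). ∎
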